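# The Round Complexity of Decomposition and Interior-Point Methods for Sequential Games

Claude

*Autonomous unpublished manuscript*

We determine how many parallel rounds are needed to solve a two-person zero-sum sequential game that is split into a trunk and $b$ subgames with few private states. For accuracy $\epsilon$ the answer is $\min\{1/\epsilon,\sqrt b\}$, up to polylogarithmic factors and an arbitrarily small loss in the exponent. Smoothing attains the first term and an interior-point method attains the second. Our main contribution is the lower bound. It allows unlimited computation and messages of quasi-polynomial length, and it holds for games in which all actions are public and one player holds a single card from a deck of polylogarithmic size. The same construction shows that the exponent in the classical $\sqrt\nu$ iteration bound for $\nu$-self-concordant barriers is optimal among all algorithms that access the barrier through an oracle.

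**1. Introduction.** A two-person zero-sum sequential game with perfect recall has value

$$\mathrm{val}=\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\langle y,Ax\rangle, \tag{1}$$

where $\mathcal X$ and $\mathcal Y$ are *treeplexes*. These polytopes are built from simplexes by Cartesian products and by *branching*, which attaches a scaled treeplex $x_j\cdot Q$ to a coordinate $x_j$. Hoda et al. [11] solved (1) with $O(1/\epsilon)$ iterations of Nesterov's [15] smoothing technique. They found that an iteration parallelizes almost perfectly, and they suggested specialized interior-point methods as an alternative. Once each iteration is parallel, the number of iterations governs the running time. We ask how small that number can be for any method.

We study this question for games split into a trunk and $b$ subgames, each entered through at most $n$ sequences of each player. In poker, a subgame begins at a public state and $n$ is the number of private hands. Each subgame has its own processor, and the processors exchange messages in rounds. An iteration of the algorithm of [11] takes a constant number of rounds. So does an iteration of counterfactual regret minimization (Zinkevich et al. [21]), of its decomposed variant (Burch et al. [4]), of Benders decomposition, or of an interior-point method that eliminates the subgames by Schur complements.

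With perfect information one round suffices, because each processor can report the value of its subgame. We show that with $n=\mathrm{polylog}(b)$, nearly $\min\{1/\epsilon,\sqrt b\}$ rounds are necessary, and that this is tight.

The construction has a consequence beyond games. Nesterov and Nemirovskii [16] showed that a linear function can be minimized with $O(\sqrt\nu\log(\nu/\epsilon))$ evaluations of a $\nu$-self-concordant barrier and its first two derivatives, given a well-centered starting point. We prove that $\nu^{1/2-o(1)}$ evaluations are necessary. This holds for randomized algorithms that may query anywhere and receive derivatives of all orders.

To our knowledge, earlier lower bounds for interior-point methods restrict the step rule or keep the iterates near a central path (Allamigeon et al. [1]; Deza et al. [6]; Nesterov and Todd [17]; Todd and Ye [20]). Lower bounds for parallel and distributed convex optimization use unknown functions of many variables (Arjevani and Shamir [2]; Nemirovski [14]). This includes the square-root-of-dimension bound of Bubeck et al. [3]. Here each unknown function has polylogarithmically many variables. For such problems Dong et al. [8] showed that a nearly linear total number of subproblem calls suffices, and linear programs of small treewidth can be solved in nearly linear time (Dong et al. [9]). Our result shows that the subproblem calls cannot be arranged in few rounds. It also contrasts with matrix games, where $\tilde O(\epsilon^{-2/3})$ matrix-vector products suffice (Karmarkar et al. [12]).

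We borrow pointer chasing from communication complexity (Nisan and Wigderson [18]) and fingerprints modulo primes from Karp and Rabin [13]. Encoding a computation by linear inequalities goes back to Dobkin et al. [7], and protecting one inside a game by a code goes back to Feige and Kilian [10]. The new ingredient is a recursive encoding that carries $T$ steps through about $T^2$ low-dimensional convex constraints while amplifying violations by only about $T$.

Section 2 defines the model and states the results. Section 3 presents the encoding, which we call a *relay*. Section 4 turns relays into games, and §5 turns them into barriers. Section 6 derives the matching upper bounds from known techniques, and §7 lists open questions.

**2. Decomposition algorithms.** We first describe how a game is split.

DEFINITION 2.1. A game is *decomposed into $b$ subgames of width $n$* if it has the following form.

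(i) There are trunk treeplexes $\mathcal X_0,\mathcal Y_0$. Subgame $i$ consists of at most $n$ treeplexes $\mathcal X_{ij}$ and at most $n$ treeplexes $\mathcal Y_{ij}$, each attached by branching to a coordinate of $\mathcal X_0$ or $\mathcal Y_0$, respectively. Let $p^i(x^0)$ and $r^i(y^0)$ be the vectors of these coordinates.

(ii) Put $\mathcal X_i(p)=\prod_j p_j\mathcal X_{ij}$ and $\mathcal Y_i(r)=\prod_j r_j\mathcal Y_{ij}$. The minimizer chooses $x^0\in\mathcal X_0$ and $x^i\in\mathcal X_i(p^i(x^0))$, and the maximizer chooses likewise. The payoff is $\sum_{i=0}^b\langle y^i,A_ix^i\rangle$.

To fix the unit of $\epsilon$, we scale the payoffs so that, for some public weights $\omega_i>0$,

$$|\langle y^0,A_0x^0\rangle|\le1,\qquad \sum_{i=1}^b\omega_i\|r^i(y^0)\|_1\le1,\qquad |\langle y^i,A_ix^i\rangle|\le\omega_i\|r\|_1. \tag{2}$$

The last inequality is required for all $x^i\in\mathcal X_i(p)$ and $y^i\in\mathcal Y_i(r)$, where $p$ and $r$ have entries in $[0,1]$.

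DEFINITION 2.2. A *decomposition algorithm* has $b$ processors with shared randomness and unlimited computing power. All of them know the trunk, and processor $i$ also knows subgame $i$. In a *round*, the processors simultaneously broadcast one message each. The algorithm *solves the game to accuracy $\epsilon$* if the messages determine an estimate of val within $\epsilon$ and a trunk strategy $x^0$, and each processor then outputs $x^i$, so that $x\in\mathcal X$ and $\max_y\langle y,Ax\rangle\le\mathrm{val}+\epsilon$.

THEOREM 2.3. *Let $0<\epsilon\le1/2$ and $L=\log(2nb/\epsilon)$. Every decomposed game can be solved to accuracy $\epsilon$*

(i) *in $O(nL^2/\epsilon)$ rounds with messages of $O(n^2L)$ bits, and*

(ii) *in $O(\sqrt{nb}\,L)$ rounds with messages of $O(n^2\sqrt{nb}\,L)$ bits.*

Our main result matches both bounds at once.

THEOREM 2.4. *For every $\delta\in(0,1/2)$ there is a constant $C$ such that the following holds for all large integers $T$. There is a distribution of decomposed games with a common trunk,*

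$$b\le T^{2+\delta},\qquad n\le(\log T)^C,$$

*on which any decomposition algorithm with fewer than $T$ rounds and messages of at most $T^{\log_2T}$ bits estimates* val *within $T^{-1-\delta}$ with probability at most $1/2+o(1)$.*

An $\epsilon$-equilibrium gives an estimate of the value after one more round, so the bound also applies to equilibrium computation.

For the second lower bound, recall that a convex function $F$ on a bounded open convex set $G$ is a *$\nu$-self-concordant barrier* if it tends to infinity at the boundary and, at every point and in every direction $h$,

$$|D^3F[h,h,h]|\le2\,(D^2F[h,h])^{3/2},\qquad (DF[h])^2\le\nu\,D^2F[h,h]. \tag{3}$$

A *barrier oracle* reports whether a given point lies in $G$. If it does, the oracle returns the exact values of $F$ and all its derivatives there.

THEOREM 2.5. *For every $\delta\in(0,1/2)$ and all large $\nu$, there is a distribution of open polytopes $G$ with $\nu$-self-concordant barriers that has the following properties.*

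(i) *Each $G$ lies between the open $\ell_\infty$-balls of radii $1/2$ and $2$ about a fixed point.*

(ii) *Any randomized algorithm that makes fewer than $\nu^{1/2-\delta}$ oracle calls finds a point of $G$ whose last coordinate is within $\nu^{-1/2}$ of its infimum with probability at most $1/2+o(1)$.*

*Statement* (ii) *remains true if each call evaluates a batch of $\nu^{O(1)}$ points.*

**3. Relays.** We want linear inequalities that force a solution to evaluate a composition of $T$ functions. The difficulty is that a fractional solution can mix wrong states with the right one. In the natural low-dimensional encoding, the wrong mass may grow by a fixed factor at each step, so a long chain soon forgets its input.

We therefore make many copies of each step and route the mass among them by a fingerprint. Right and wrong mass then pass mostly through different copies. The economy of the construction comes from fingerprinting the *original* input of a group of $q$ steps, with fresh primes at each step. A wrong input has only a few collisions to spend on the whole group, and about $q^2$ copies suffice.

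Fix $\delta$ and a large $T$, and set

$$\ell=\lceil\log_2T\rceil,\quad q=\ell^{\lceil32/\delta\rceil},\quad d=\lceil\log_qT\rceil,\quad M=2^{2\ell^2},\quad m=2\ell^3,\quad \alpha=\frac1q,\quad\gamma=\frac{\alpha^2}{100}.$$

Let $[M]=\{0,\dots,M-1\}$. A *word* $s\in[M]^k$, where $k\le d+1\le\ell$, is identified with the integer below $2^m$ that has these base-$M$ digits. For $c\in[M]$, let $(s,c)$ be $s$ with $c$ appended, and let $s[c]$ be $s$ with its last letter $s_k$ replaced by $c$. For $f:[M]\to[M]$, write $f(s)=s[f(s_k)]$.

Let $P$ be the set of the first $m/\gamma$ primes. We use vectors with one coordinate $u[\pi,\sigma]$ for each $\pi\in P$ and each residue $\sigma$ modulo $\pi$. Their dimension is $\ell^{O(1)}$. The *code* $e(s)$ of a word has entry $1$ in the coordinates $[\pi,s\bmod\pi]$ and $0$ elsewhere. The *agreement* of $u$ with $s$ is

$$a_s(u)=\frac1{|P|}\sum_{\pi\in P}u[\pi,s\bmod\pi].$$

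Distinct words of equal length are congruent modulo at most $m$ primes. Hence

$$a_s(e(s))=1,\qquad a_s(e(s'))\le\gamma\quad\text{for }s'\ne s. \tag{4}$$

All variables below range over $[0,1]$, and an equation stands for two inequalities. An *$\eta$-solution* of a system is a point of the unit cube that violates no inequality by more than $\eta\ge0$.

DEFINITION 3.1. A *$(k,K)$-relay for $f$* is a finite system of homogeneous linear inequalities with distinguished variables $(\lambda,u,w)$, called its *ports*, such that the following hold for every $s\in[M]^k$.

(i) There is a solution with ports $(1,e(s),e(f(s)))$.

(ii) Every $\eta$-solution satisfies $\lambda-a_{f(s)}(w)\le(1+\alpha)(\lambda-a_s(u))+K\eta$.

The scalar $\lambda$ is the mass passing through the relay, $u$ is the input, and $w$ is the output.

EXAMPLE 1. The *basic relay* for $f$ is the system

$$\sum_\sigma u[\pi,\sigma]=\lambda,\qquad\sum_\sigma w[\pi,\sigma]=\lambda\qquad(\pi\in P), \tag{5}$$

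$$\lambda-a_{f(s)}(w)\le(1+\alpha)(\lambda-a_s(u))\qquad(s\in[M]^k). \tag{6}$$

It is a $(k,1)$-relay. Property (ii) is immediate, and (i) follows from (4) because $(1+\alpha)(1-\gamma)\ge1$.

Let $\bar\pi$ be the largest of the first $20mq$ primes, and let $\Delta$ be their sum. All these primes belong to $P$. For large $T$ we have $\bar\pi\le q\ell^4$ and $\Delta\le\bar\pi^2\le q^{2+\delta/4}$. The next proposition is the heart of the paper. It composes $q$ relays with no increase in the factor $1+\alpha$.

PROPOSITION 3.2. *Given $(k+1,K)$-relays for $f_1,\dots,f_q$, where $k\le d$, there is a $(k,\,4q(K+4\bar\pi))$-relay for $f=f_q\circ\cdots\circ f_1$. It consists of $\Delta$ disjoint copies of the given relays, $\ell^{O(1)}$ new variables, and new inequalities. The new inequalities involve only the new variables and the ports of the copies, and they do not depend on $f_1,\dots,f_q$.*

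PROOF. Split the first $20mq$ primes into groups $P_1,\dots,P_q$ of size $20m$. For each $j$, each $\pi\in P_j$, and each residue $\sigma$ modulo $\pi$, take a copy of the relay for $f_j$, with ports $(\lambda^{\pi\sigma},u^{\pi\sigma},w^{\pi\sigma})$. The new variables are the ports $(\lambda,u,w)$ and vectors $z_0,\dots,z_q$. For $s\in[M]^k$ define the linear forms

$$\theta(s)=(1+2\gamma)(\lambda-a_s(u)),\qquad\theta^\pi(s)=\lambda-u[\pi,s\bmod\pi],\qquad\theta_j(s)=\frac1{|P_j|}\sum_{\pi\in P_j}\theta^\pi(s).$$

Impose (5) and, for all $j$, $\pi\in P_j$, $\sigma$, $s\in[M]^k$, and $c\in[M]$,

$$\lambda^{\pi\sigma}=u[\pi,\sigma],\qquad z_{j-1}=\sum_\sigma u^{\pi\sigma},\qquad z_j=\frac1{|P_j|}\sum_{\pi\in P_j}\sum_\sigma w^{\pi\sigma}, \tag{7}$$

$$a_{(s,c)}(u^{\pi\sigma})\le\gamma\,u[\pi,\sigma]\qquad\text{if }s\bmod\pi\ne\sigma, \tag{8}$$

$$\theta_j(s)\le\theta(s),\qquad\sum_{j=1}^q\bigl(\theta(s)-\theta_j(s)\bigr)\le\theta(s)/16, \tag{9}$$

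$$\lambda-a_{(s,s_k)}(z_0)\le\theta(s),\qquad\lambda-a_{s[c]}(w)\le(1+2\gamma)\bigl(\lambda-a_{(s,c)}(z_q)\bigr). \tag{10}$$

Fix $s^*\in[M]^k$, and put $t_0=(s^*,s^*_k)$ and $t_j=f_j(t_{j-1})$. Each $t_j$ begins with $s^*$, and $t_q=(s^*,f(s^*_k))$. We verify both parts of Definition 3.1 for $s^*$.

(i) Set $(\lambda,u,w)=(1,e(s^*),e(f(s^*)))$ and $z_j=e(t_j)$. For $\pi\in P_j$ and $\sigma=s^*\bmod\pi$, give copy $(\pi,\sigma)$ a solution with ports $(1,e(t_{j-1}),e(t_j))$. Set all other copies to zero. Then (5) and (7) hold, and (8) follows from (4).

For $s=s^*$, all terms of (9) and both sides of the first inequality in (10) vanish. For $s\ne s^*$, we have $1\le\theta(s)\le1+2\gamma$ by (4). This gives the first inequalities in (9) and (10). Since $s$ and $s^*$ are congruent modulo at most $m$ primes,

$$\sum_j\bigl(\theta(s)-\theta_j(s)\bigr)\le2\gamma q+\frac{m}{20m}\le\frac1{16}\le\frac{\theta(s)}{16}.$$

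The second inequality in (10) reads $0\le0$ if $(s,c)=t_q$. Otherwise its right side is at least $1$.

(ii) Consider an $\eta$-solution. Omit the argument $s^*$ from the linear forms, and put $E_j=\lambda-a_{t_j}(z_j)$. Take $\pi\in P_j$ and let $\tau=s^*\bmod\pi$. By (5), $\sum_{\sigma\ne\tau}u[\pi,\sigma]\le\theta^\pi+\eta$. Applying $a_{t_{j-1}}$ to the second equation in (7), and using (8) for each $\sigma\ne\tau$, gives

$$a_{t_{j-1}}(u^{\pi\tau})\ge\lambda-E_{j-1}-\gamma\theta^\pi-(\pi+1)\eta.$$

Also $|\lambda^{\pi\tau}-(\lambda-\theta^\pi)|\le\eta$. Therefore

$$\lambda^{\pi\tau}-a_{t_{j-1}}(u^{\pi\tau})\le E_{j-1}-(1-\gamma)\theta^\pi+(\pi+2)\eta.$$

Property (ii) of copy $(\pi,\tau)$ now yields

$$\lambda-a_{t_j}(w^{\pi\tau})\le\theta^\pi+(1+\alpha)\bigl(E_{j-1}-(1-\gamma)\theta^\pi\bigr)+(K+2\pi+5)\eta.$$

The outputs of the other copies are nonnegative. Averaging over $\pi\in P_j$ and using the last equation in (7), we obtain, with $K_1=K+3\bar\pi$,

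$$E_j\le(1+\alpha)E_{j-1}-\alpha\theta_j+(1+\alpha)\gamma\theta_j+K_1\eta. \tag{11}$$

Put $\bar\theta=\theta+2\eta$. By (5), $\lambda-a_{s^*}(u)\ge-\eta$, so $\bar\theta\ge0$. By (9) and (10),

$$\theta_j\le\bar\theta,\qquad E_0\le\bar\theta,\qquad\sum_j(\bar\theta-\theta_j)\le\bar\theta/16+3q\eta.$$

Subtracting $\bar\theta$ from (11) gives

$$E_j-\bar\theta\le(1+\alpha)(E_{j-1}-\bar\theta)+\alpha(\bar\theta-\theta_j)+2\gamma\bar\theta+K_1\eta.$$

The last three terms are nonnegative and $(1+\alpha)^q\le3$. Hence

$$E_q-\bar\theta\le3\left[\left(\tfrac1{16}+\tfrac1{50}\right)\alpha\bar\theta+(3+qK_1)\eta\right]\le\tfrac{\alpha}{4}\bar\theta+(9+3qK_1)\eta.$$

Finally, (10) gives $\lambda-a_{f(s^*)}(w)\le(1+2\gamma)E_q+\eta$. Since $(1+2\gamma)^2(1+\alpha/4)\le1+\alpha$ and $\lambda-a_{s^*}(u)\ge-\eta$, we conclude that

$$\lambda-a_{f(s^*)}(w)\le(1+\alpha)(\lambda-a_{s^*}(u))+(15+4qK_1)\eta.$$

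The last coefficient is at most $4q(K+4\bar\pi)$. $\square$

**4. Hard games.** Let $\varphi_1,\dots,\varphi_T:[M]\to[M]$ be independent uniformly random functions. Define $c_0=0$ and $c_t=\varphi_t(c_{t-1})$. We construct a game whose value reveals the parity of $c_T$.

**4.1. The linear system.** Pad the list of functions with identities to length $q^d$. Start from basic relays for words of length $d+1$, and apply Proposition 3.2 on $d$ successive levels. The result is a $(1,K)$-relay for $\varphi_T\circ\cdots\circ\varphi_1$. After $h$ levels the error coefficient is at most $7\bar\pi(4q)^h-6\bar\pi$, by induction. Since $q^d\le qT$ and $d=o(\log T)$, we have $K\le T^{1+o(1)}$. To the ports of this relay add the constraints

$$\lambda=1,\qquad u=e(0),\qquad a_s(w)\le\gamma\quad\text{for all odd }s\in[M]. \tag{12}$$

Call the whole system $\mathcal S$.

LEMMA 4.1. *If $c_T$ is even, then $\mathcal S$ has a solution. If $c_T$ is odd, then every $\eta$-solution has $\eta\ge1/(6K)$.*

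PROOF. The first claim follows from Definition 3.1(i) and (4). If $c_T$ is odd, then Definition 3.1(ii) with $s=0$, together with (12), gives $1-\gamma-2\eta\le2\eta+K\eta$. $\square$

The recursion arranges the inequalities of $\mathcal S$ on a complete $\Delta$-ary tree of depth $d$. Each leaf holds a basic relay, each internal node holds the new inequalities of one composition, and the root also holds (12). The number of nodes is

$$b\le2\Delta^d\le2(qT)^{2+\delta/4}\le T^{2+\delta/2}. \tag{13}$$

Let each internal node *own* its vectors $z_j$ and the ports of its children. The root also owns its own ports. After padding, every internal node $i$ owns the same number $n_1=\ell^{O(1)}$ of variables $\xi_{i1},\dots,\xi_{in_1}$. We will use three facts.

(a) The inequalities of a node involve only variables owned by that node or its parent.

(b) Only the inequalities (6) at the leaves depend on the random functions, and each leaf depends on at most one of them.

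(c) Each inequality has the form $l(\xi)\le0$, where the absolute values of the coefficients of $l$, including the constant term, sum to at most a fixed $H=\ell^{O(1)}$.

**4.2. The game.** The deck consists of a joker and the cards $(k,j)$ for $0\le k<d$ and $1\le j\le n_1$. It has $n=1+dn_1$ cards. The minimizer privately receives a uniformly random card, and a public token is placed on the root of the tree.

When the token reaches a node of depth $k$, the minimizer announces *stay* or *fold*. Folding is allowed only with a card of the form $(k,j)$, and it ends the game with payoff zero. If the minimizer stays, the maximizer either moves the token to a child or *calls*.

A call at node $i$ starts subgame $i$. There the maximizer names an inequality $l$ of node $i$, and the card is shown. The joker pays the maximizer the constant term of $l/H$. The card $(k,j)$ pays the coefficient in $l/H$ of $\xi_{i'j}$, where $i'$ is the node of depth $k$ on the path from the root to $i$. It pays zero if there is no such node.

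Identify $\xi_{ij}$ with the probability of staying at node $i$, of depth $k$, with card $(k,j)$. The minimizer's strategies then form the unit cube. A pure strategy of the maximizer amounts to choosing one inequality $l$ of $\mathcal S$, and by (a) its expected payoff is $l(\xi)/(nH)$. Thus

$$\mathrm{val}=\frac1{nH}\min_\xi\max_{l\in\mathcal S}l(\xi). \tag{14}$$

This game is decomposed into $b$ subgames of width $n$. In each subgame the maximizer has one simplex, attached to the call. The minimizer has a one-point simplex for each card, attached to the relevant coordinate $\xi_{i'j}$ or to a constant coordinate. The trunk does not depend on the random functions. Conditions (2) hold with $A_0=0$ and $\omega_i=1$, because the maximizer's probabilities of calling at the various nodes sum to one.

**4.3. Pointer chasing.** The last ingredient is a version of the standard pointer-chasing bound (see [18]). We include a proof for simultaneous broadcasts.

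LEMMA 4.2. *Suppose that party $t$ knows $\varphi_t$, and that in each round the $T$ parties simultaneously broadcast $\Lambda$ bits in total. After $T-1$ rounds, any guess of the parity of $c_T$ made from the broadcasts is correct with probability at most*

$$\frac12+T\sqrt{\frac{T(\Lambda+\log_2M)}{M}}.$$

PROOF. Fix any random coins. Let party $t$ append $c_t$ to its message in round $t$, which it can do because $c_{t-1}$ is public by then. Let $\Pi_t$ be the transcript of the first $t$ rounds. Each value of $\Pi_t$ defines a product event, so the functions are conditionally independent given $\Pi_t$. Let $\beta_t$ be the expected total variation distance from uniform of the law of $c_{t+1}$ given $\Pi_t$. Then $\beta_0=0$.

For $1\le t<T$, let $\Pi'$ consist of $\Pi_{t-1}$ and the message of party $t+1$ in round $t$. Let $D(c)$ be the distance from uniform of the law of $\varphi_{t+1}(c)$ given $\Pi'$. By conditional independence, $\varphi_{t+1}$ has the same law given $\Pi_t$ as given $\Pi'$. Likewise, $c_t$ has the same law given $\Pi'$ as given $\Pi_{t-1}$. Since $0\le D\le1$,

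$$\beta_t=\mathbb E\,D(c_t)\le\beta_{t-1}+\frac1M\sum_{c\in[M]}\mathbb E\,D(c).$$

The values $\varphi_{t+1}(c)$ are independent. Their mutual informations with $\Pi'$ therefore sum to at most the length of $\Pi'$, which is at most $T(\Lambda+\log_2M)$ bits. By the inequalities of Pinsker and Jensen, the last average is at most $\sqrt{T(\Lambda+\log_2M)/M}$. Summing over $t$ bounds $\beta_{T-1}$, and the claim follows because $M$ is even. $\square$

PROOF OF THEOREM 2.4. The bounds on $b$ and $n$ were established above. By Lemma 4.1 and (14), the value is at most $0$ if $c_T$ is even. If $c_T$ is odd, it is at least $1/(6KnH)\ge T^{-1-o(1)}$, which exceeds $2T^{-1-\delta}$. An estimate within $T^{-1-\delta}$ therefore determines the parity.

By (b), party $t$ can simulate all processors whose subgames depend on $\varphi_t$, and party $1$ can simulate those that depend on no function. Lemma 4.2 applies with $\Lambda=b\,2^{\ell^2}$. Its error term is $T^{O(1)}2^{-\ell^2/2}=o(1)$. $\square$

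**5. Self-concordant barriers.** Theorem 2.4 already covers interior-point methods that use a separate barrier for each subgame and work in finite precision. An exact oracle needs a further argument, since one real number could reveal an entire function $\varphi_t$. We construct a barrier that depends, near any point, on only a few function values per leaf.

Take $T=\lceil\nu^{1/2-\delta}\rceil$ and define

$$G=\{(\xi,\eta):\ 0<\xi<1,\ \ 0<\eta<3H,\ \ l(\xi)<\eta\text{ for all }l\in\mathcal S\}.$$

Let $G_0\supseteq G$ be defined in the same way without the inequalities (6). It does not depend on the random functions.

Every bounded open convex set in $\mathbb R^k$ has a smooth $O(k)$-self-concordant barrier, the universal barrier [16, Theorem 2.5.1]. For each node, apply this to the polytope defined by the node's inequalities in $G_0$ and the box constraints, in $\eta$ and the variables owned by the node and its parent. The sum of these barriers is a barrier $F_0$ for $G_0$ with parameter $b\ell^{O(1)}$.

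Now consider a leaf $i$ with function $f$ and ports $(\lambda,u,w)$. Its slack for the word $s$ in (6) is

$$g_s=\eta+\alpha\lambda+a_{f(s)}(w)-(1+\alpha)a_s(u).$$

Put $\kappa=\alpha(\lambda+\eta)/2$. Call $s$ *close* at a point if $a_s(u)\ge\kappa/2$ there. This notion does not involve $f$.

LEMMA 5.1. *At every point of $G_0$, fewer than $8q$ words are close, and every other word satisfies $g_s>\kappa$.*

PROOF. The second claim follows from $g_s\ge2\kappa-2a_s(u)$.

Suppose that $S$ is a set of $8q$ close words. Then $\sum_{s\in S}a_s(u)\ge2(\lambda+\eta)$. On $G_0$, (5) gives $\sum_\sigma u[\pi,\sigma]<\lambda+\eta$. Hence $\sum_{s\in S}u[\pi,s\bmod\pi]\le(\lambda+\eta)(1+N_\pi)$, where $N_\pi$ counts the pairs in $S$ that are congruent modulo $\pi$. By (4), the average of $N_\pi$ over $P$ is at most $32q^2\gamma<1$. This is a contradiction. $\square$

Fix a smooth function $\psi$ on $(0,\infty)$ with $\psi(t)=-\ln t$ for $t\le1/2$ and $\psi(t)=0$ for $t\ge1$. Let $B_i$ be minus the sum of the logarithms of the coordinates of $(\lambda,u,w,\eta)$, and set

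$$F_i=WB_i+2\sum_s\psi(g_s/\kappa).$$

LEMMA 5.2. *For a suitable $W=O(q^8)$, the function $F_i$ is convex on $G$ and satisfies* (3) *there with parameter $\ell^{O(1)}$.*

PROOF. Fix a point of $G$ and a direction $h$ with $D^2B_i[h,h]=1$. Each coordinate of $(\lambda,u,w,\eta)$ has derivative along $h$ at most its own value in magnitude. By (5), that value is at most $\lambda+\eta=2q\kappa$. It follows that $|D\kappa[h]|\le\kappa$ and $|Dg_s[h]|\le8q\kappa$.

Let $S$ be the set of words with $g_s<\kappa/2$ at this point. Near the point, write $F_i=\hat F+R$, where

$$\hat F=WB_i-2\sum_{s\in S}\ln g_s .$$

For $W\ge2$, the function $\hat F$ is a sum of logarithmic barriers with weights at least $2$. It therefore satisfies (3) with $\sqrt2$ in place of $2$ and with a parameter $\hat\nu\le W\ell^{O(1)}$.

By Lemma 5.1, $R$ is locally a sum of fewer than $8q$ terms. Each term is $2\ln\kappa$, or is $2\psi(g_s/\kappa)$ with $g_s/\kappa\in[1/2,1]$ at the point. The chain rule bounds the first three derivatives of each term along $h$ by $O(q^3)$. Those of $R$ are thus $O(q^4)$. Since $D^2\hat F[h,h]\ge W$, taking $W$ to be a large constant times $q^8$ gives

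$$|D^jR[h,\dots,h]|\le\tfrac1{100}\bigl(D^2\hat F[h,h]\bigr)^{j/2},\qquad j=1,2,3.$$

Consequently $D^2F_i[h,h]\ge0.99\,D^2\hat F[h,h]$. Because $(\sqrt2+0.01)/0.99^{3/2}<2$, the function $F_i$ satisfies (3) with parameter $2\hat\nu$. $\square$

PROOF OF THEOREM 2.5. Let $F=F_0+\sum_iF_i$, with the sum taken over the leaves. Conditions (3) are preserved under sums, and the parameters add. All terms are bounded below on $G$. At the boundary of $G$, either $F_0$ or some $\psi(g_s/\kappa)$ tends to infinity. Thus $F$ is a barrier for $G$, and by (13) its parameter is $b\ell^{O(1)}\le T^{2+\delta}\le\nu$.

Use $\eta/H$ as the last coordinate. By (c), statement (i) holds about the point $(1/2,\dots,1/2,2)$. By Lemma 4.1, the infimum of the last coordinate is $0$ if $c_T$ is even, and it is at least $1/(6KH)>\nu^{-1/2}$ if $c_T$ is odd. A successful output therefore determines the parity.

It remains to simulate an oracle call by one round of broadcasts. If the query point is outside $G_0$, everyone knows the answer. Otherwise everyone computes the close words of each leaf. The party holding that leaf's function broadcasts its values at their last letters, using at most $8q\log_2M$ bits per leaf. By Lemma 5.1, these values determine whether the point lies in $G$ and, if so, determine $F$ on a neighborhood of it. A batch of $\nu^{O(1)}$ points needs $T^{O(1)}$ bits in total. Lemma 4.2 completes the proof. $\square$

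**6. Matching algorithms.** Both parts of Theorem 2.3 use the same reformulation. Let $\mathbf e_j$ be the $j$th unit vector. For $p$ with entries in $[0,1]$ and $v$ with entries in $[-1,1]$, define

$$h_i(p,v)=\min_{x\in\mathcal X_i(p)}\ \max_j\Bigl(\omega_i^{-1}\max_{y\in\mathcal Y_i(\mathbf e_j)}\langle y,A_ix\rangle-v_j\Bigr).$$

This function is convex and piecewise linear, and $|h_i|\le2$. It is $3$-Lipschitz in the $\ell_\infty$-norm. Indeed, by (2), rescaling a strategy from $p$ to $p'$ changes each normalized inner maximum by at most $2\|p-p'\|_\infty$. Thus $h_i$ is a maximum of affine functions whose slopes have $\ell_1$-norm at most $3$. We use this formula to extend $h_i$ to all arguments.

Let $z=(x^0,v^1,\dots,v^b)$, where $x^0\in\mathcal X_0$ and each $v^i$ has entries in $[-1,1]$. Put $z^i=(p^i(x^0),v^i)$ and

$$g(z)=\max_{y^0\in\mathcal Y_0}\Bigl(\langle y^0,A_0x^0\rangle+\sum_i\omega_i\langle r^i(y^0),v^i\rangle\Bigr),\qquad h(z)=\max\{0,h_1(z^1),\dots,h_b(z^b)\}.$$

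Every processor knows $g$. Given $z$, let processor $i$ choose the minimizer in the definition of $h_i(z^i)$. By (2), the resulting strategy concedes at most $g(z)+h(z)$. Conversely, take an optimal strategy and let $v^i$ list the normalized best-response values against it. Then $h=0$ and $g=\mathrm{val}$. Hence

$$\mathrm{val}=\min_z\,\bigl(g(z)+h(z)\bigr), \tag{15}$$

and it suffices to solve (15) to accuracy $\epsilon$.

**6.1. Smoothing.** We combine entropy smoothing [15] with the box-constrained Newton step of Cohen et al. [5].

PROOF OF THEOREM 2.3(i). Each processor rounds the coefficients of its affine pieces to a grid, changing $h_i$ by at most $\epsilon/10$. Then $h$ becomes a maximum of at most $N=b\,(O(n/\epsilon))^{2n+1}$ affine functions $l$, each $4$-Lipschitz in the $\ell_\infty$-norm. With $\mu=\epsilon/(10\ln N)$, the function $h_\mu=\mu\ln\sum_l e^{l/\mu}$ is within $\epsilon/5$ of the original $h$.

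A step $\zeta$ with $\|\zeta\|_\infty\le\mu/12$ changes each normalized weight $e^{l/\mu}/\sum_{l'}e^{l'/\mu}$ by a factor of at most $2$. The Hessian of $h_\mu$ is $1/\mu$ times the covariance of the slopes under these weights, so it also changes by a factor of at most $2$. Writing $V(\zeta)=\langle\zeta,\nabla^2h_\mu(z)\zeta\rangle$, we get

$$\tfrac14V(\zeta)\le h_\mu(z+\zeta)-h_\mu(z)-\langle\nabla h_\mu(z),\zeta\rangle\le V(\zeta). \tag{16}$$

Move to $z^+=z+\zeta$, where $\zeta$ minimizes the model $g(z+\zeta)+h_\mu(z)+\langle\nabla h_\mu(z),\zeta\rangle+V(\zeta)$ over feasible steps with $\|\zeta\|_\infty\le\mu/12$. Let $z^*$ minimize $\Phi=g+h_\mu$, and put $\zeta^*=(\mu/24)(z^*-z)$. Evaluating the model at $\zeta^*/4$, and using (16) and convexity, gives

$$\Phi(z^+)-\Phi(z)\le\tfrac14\bigl(\Phi(z+\zeta^*)-\Phi(z)\bigr)\le-\tfrac{\mu}{96}\bigl(\Phi(z)-\Phi(z^*)\bigr).$$

The initial gap is $O(1)$, so $O(L/\mu)=O(nL^2/\epsilon)$ steps reduce it to $\epsilon/10$.

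Each step takes one round. A processor sends the smoothed maximum of its own pieces and the first two weighted moments of their slopes. With $O(L)$ bits per number, the model is known within $\mu\epsilon/2000$. This adds at most $\epsilon/10$ to the final gap. $\square$

**6.2. Path following.** We use the two-stage barrier method (Renegar [19, §2.4]). Suppose that the domain is bounded and that its reflection through the starting point, shrunk by a factor $\sigma$, lies in the domain. Then the method reaches relative accuracy $\epsilon$ in $O(\sqrt\nu\log(\nu/(\sigma\epsilon)))$ Newton steps.

PROOF OF THEOREM 2.3(ii). Define the polytopes

$$Q_0=\{(z^1,\dots,z^b,t):\ z\text{ feasible},\ g(z)\le t\le3\},$$

$$Q_i=\{(z^i,\tau):\ \|z^i\|_\infty\le2,\ \max\{0,h_i(z^i)\}\le\tau\le8\}.$$

Problem (15) asks for the minimum of $t+\tau$ subject to all these constraints. Work in the affine hull of $Q_0$, and add the universal barriers of $Q_0,\dots,Q_b$. The sum has parameter $\nu=O(nb)$.

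Start at the centroid of $Q_0$ with $\tau=7$. This point has $\ell_\infty$-distance at least $1$ from the boundary of each $Q_i$ with $i\ge1$. The centroid of a $k$-dimensional convex body has $\sigma\ge1/k$, so our starting point has $\sigma=\Omega(1/(nb))$. Hence $N=O(\sqrt{nb}\,L)$ steps suffice. In each step, processor $i$ broadcasts the gradient and Hessian of its barrier.

It remains to bound the precision. The method multiplies its linear term by $1\pm1/(10\sqrt\nu)$, which raises a Newton decrement of at most $1/8$ to at most $1/4$. An exact Newton step lowers it to at most $1/9$. An error of a small absolute constant in the local norm is therefore harmless. By the distance bound above, the initial Hessians of the processors have eigenvalues between $n^{-O(1)}$ and $n^{O(1)}$. Each step has local length at most $1/2$, so it changes these Hessians by a factor of at most $4$. Thus $O(N)$ bits per entry give the required accuracy. $\square$

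**7. Conclusions and future research.** For sequential games of polylogarithmic width, the better of smoothing and path following is nearly optimal among all decomposition algorithms. The two meet at $\epsilon\approx b^{-1/2}$, where one family of games is hard for both and for every other method in the model. The same family shows that no black-box use of self-concordant barriers can improve the exponent in the $\sqrt\nu$ bound.

Our bounds concern rounds and oracle calls. The algorithms of §6 treat local computation as free. The hard subgames have quasi-polynomial size, which makes them too large to broadcast. The lower bounds therefore do not apply to an algorithm that reads an entire explicit linear program and processes it centrally.

Three questions remain. The first is whether the loss $\delta$ can be reduced to a polylogarithmic factor. The second is whether the factors $\sqrt\nu$ and $\log(1/\epsilon)$ are necessary simultaneously. The third concerns moderate accuracy. Normalization (2) is stronger than a bound on the payoffs. The lower bound holds under either assumption, but we do not know whether Theorem 2.3(i) holds under the weaker one.
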